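\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Eg}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}

\begin{document}

\title{\textbf{A SHORT PROOF FOR THE MUSEUM PASS PROBLEM WITH CONSORTIA}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gon\c{c}alves-Dosantos, Mart\'inez and S\'anchez-Soriano characterized four two-stage rules for sharing pass revenue among museums grouped into consortia. We give one short, self-contained proof of the four results in their model, where awards are non-negative and the set of potential museums is infinite. The proof rests on a single lemma: under splitting-proofness any deviation from proportionality can be doubled, which a fixed budget does not allow. The two rules with a proportional first stage are characterized exactly as in the original statements. For the other two, symmetry between consortia must be read pass holder by pass holder, as it is in the original proofs.
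\end{abstract}

\section{Introduction}

The museum pass problem goes back to \citet{GZ01,GZ03}. Several museums sell a joint pass, and they must divide the proceeds on the basis of the visits that the buyers make. Its axiomatic study includes \citet{BM15} and \citet{MS23}. \citet{GMS}, henceforth GMS, add an intermediate level: the museums are grouped into consortia, and each consortium also sells a pass of its own.\footnote{Statement numbers and comparisons refer to the arXiv version of GMS. We have not consulted the text of the 2026 journal version.}

A \emph{problem} in their setting lists the museums, the consortia, the pass holders, the prices and the visits, and a \emph{rule} divides the revenue among the museums. GMS propose to share each payment first among the consortia that the buyer visits, and then among the museums she visits in each of them. Either division may be equal or proportional to prices, which gives four rules.

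Each rule is characterized by \emph{composition} and \emph{dummy}, together with axioms of symmetry or of immunity to manipulation. The central result concerns the proportional-proportional rule (their Theorem 2), where proportionality has to be obtained without assuming symmetry or continuity. GMS first derive equal treatment and monotonicity in prices, both for museums and for consortia. They then cut prices into many equal parts, bound the award of the remainder and pass to a limit, once at each level. Their four proofs rely on six lemmas, and each treats the three kinds of pass separately.

We prove the four characterizations together (Theorem \ref{thm}) from one lemma. Call the \emph{error} of a participant the difference between its award and its proportional share, and suppose that prices add up to one. Splitting-proofness makes the error a function $g$ of the price. Since errors add up to zero, the price lists $(x,1-x)$ and $(x,x,1-2x)$ give
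\[
g(1-x)=-g(x),\qquad g(1-2x)=-2g(x)\quad\text{if } x<\tfrac12 .
\]
Every non-zero error thus produces one twice as large. Errors are bounded, so they all vanish. This replaces the monotonicity lemmas and both approximation arguments, and it requires no theorem on claims problems or functional equations. The two characterizations that involve symmetry between consortia need a correction to the wording of that axiom (Remark \ref{rem:sym}). Our debts to the literature on merging and splitting claims are set out in the last section.

Sections 2, 3 and 4 recall the model, the rules and the axioms. Section 5 contains the theorem and its proof, and Section 6 discusses related arguments. The lemma is proved in Appendix A.

\section{The model with consortia}

Museums are drawn from an infinite set $\mathbb{M}$ of names, which includes the positive integers.\footnote{This is implicit in GMS, whose proofs split museums into arbitrarily many freely named parts, and whose reduced problems have museums $1,\dots,s$.} A \textbf{problem} $D=(M,P,N,\pi,C)$ has the following components.
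\begin{itemize}
\item A finite non-empty set $M\subset\mathbb{M}$ of \textbf{museums}.
\item A partition $P=\{P_1,\dots,P_s\}$ of $M$ into \textbf{consortia}. There is a general pass, indexed by $0$ and covering $M$; a pass for each consortium $P_t$, indexed by $t$; and an individual pass for each museum $i$, indexed by $-i$.
\item A finite set $N$ of \textbf{pass holders}, each with exactly one pass. Those with pass $\sigma$ form the set $N^\sigma$, which may be empty.
\item A \textbf{price} $\pi^\sigma>0$ for each pass $\sigma$.
\item The \textbf{visits} $C=(M_a)_{a\in N}$, where $M_a$ is a non-empty subset of the museums covered by the pass of $a$. (GMS record these sets in binary matrices.)
\end{itemize}
If $P_t=\{i\}$, it is required that $\pi^{-i}=\pi^t$ and $N^{-i}=\varnothing$. We write $p_a$ for the price paid by $a$, and $K_a=\{t: M_a\cap P_t\neq\varnothing\}$ for the consortia she visits.

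A \textbf{rule} $R$ assigns to every problem $D$ a vector of awards $R(D)\in\mathbb{R}^M_+$ whose coordinates add up to the revenue $\sum_{a\in N}p_a$. For $S\subseteq M$, let $R_S(D)=\sum_{i\in S}R_i(D)$.

\section{The four allocation mechanisms}

One formula covers all four rules and all three kinds of pass. Let $X,Y\in\{\Eg,\Pp\}$ indicate whether the first and the second stage are egalitarian or proportional. Give consortia and museums the weights
\[
\alpha_t=\begin{cases}1&\text{if }X=\Eg,\\ \pi^t&\text{if }X=\Pp,\end{cases}
\qquad\qquad
\beta_i=\begin{cases}1&\text{if }Y=\Eg,\\ \pi^{-i}&\text{if }Y=\Pp,\end{cases}
\]
and let $\alpha(\cdot)$ and $\beta(\cdot)$ denote the total weight of a set.

\medskip
\noindent\textbf{The rule $R^{XY}$}: The award of museum $i\in P_t$ is
\begin{equation}\label{eq:rule}
R^{XY}_i(D)=\sum_{a\in N:\ i\in M_a}p_a\,\frac{\alpha_t}{\alpha(K_a)}\,\frac{\beta_i}{\beta(M_a\cap P_t)} .
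\end{equation}

The first fraction equals one for the holder of a consortium pass, and both equal one for the holder of an individual pass. Hence these are the egalitarian-egalitarian, proportional-proportional, proportional-egalitarian and egalitarian-proportional rules of GMS. Summing over a consortium gives
\begin{equation}\label{eq:total}
R^{XY}_{P_t}(D)=\sum_{a\in N^0:\ t\in K_a}\pi^0\frac{\alpha_t}{\alpha(K_a)}+|N^t|\pi^t+\sum_{i\in P_t}|N^{-i}|\pi^{-i}.
\end{equation}

\begin{example}
Let $P=\{\{1,2\},\{3\}\}$, with consortium prices $(10,5)$ and individual prices $(3,9,5)$. The only buyer pays $12$ for the general pass and visits every museum. The consortia receive $(6,6)$ if $X=\Eg$ and $(8,4)$ if $X=\Pp$, so
\[
R^{\Eg\Eg}=(3,3,6),\quad R^{\Pp\Pp}=(2,6,4),\quad R^{\Pp\Eg}=(4,4,4),\quad R^{\Eg\Pp}=(\tfrac32,\tfrac92,6).
\]
\end{example}

\section{The axioms}

All the axioms are taken from GMS. The first two appear in every characterization.

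\medskip
\noindent\textbf{Composition.} If two problems have the same museums, consortia and prices, and disjoint sets of pass holders, then the allocation for the problem that pools their pass holders is the sum of their allocations.

\medskip
\noindent\textbf{Dummy.} A museum that nobody visits receives zero.

\medskip
The next two ask for equal treatment, one at each level.

\medskip
\noindent\textbf{Symmetry within consortia.} Let $i,j\in P_t$. If each $a\in N^0\cup N^t$ visits both or neither of them, and $|N^{-i}|\pi^{-i}=|N^{-j}|\pi^{-j}$, then $R_i(D)=R_j(D)$.

\medskip
\noindent\textbf{Symmetry between consortia.} Let $P_r,P_t\in P$. If each $a\in N^0$ visits both or neither of them, $|N^r|\pi^r=|N^t|\pi^t$, and $\sum_{i\in P_r}|N^{-i}|\pi^{-i}=\sum_{i\in P_t}|N^{-i}|\pi^{-i}$, then $R_{P_r}(D)=R_{P_t}(D)$.

\begin{remark}\label{rem:sym}
As printed in GMS, the first condition of the last axiom only says that $P_r$ has some visitor in $N^0$ if and only if $P_t$ has one. That wording is incompatible with composition and dummy. Take two one-museum consortia and three buyers, all with the general pass. Two visit only the first museum, and the third visits only the second. Composition and dummy force the awards $(2\pi^0,\pi^0)$, whereas the printed axiom demands equality. The condition stated above is the one GMS use when they verify the axiom. The two wordings agree on problems with one pass holder.
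\end{remark}

To \emph{split a museum} $i$ is to replace it, inside its consortium, by new museums whose individual prices add up to $\pi^{-i}$. The holder of a general or consortium pass visits all the new museums if she visited $i$, and none of them otherwise. Each new museum sells $|N^{-i}|$ individual passes. All other data, including the consortium prices, stay the same.

\medskip
\noindent\textbf{Splitting-proofness of museums.} If the problem $D'$ arises from $D$ by splitting museum $i$, then $R_j(D')=R_j(D)$ for all $j\in M\setminus\{i\}$.

\medskip
To \emph{split a consortium} $P_k$ is to replace it by new consortia, each consisting of one copy of every museum in $P_k$. The new consortium prices add up to $\pi^k$, and the individual prices of the copies of $i$ add up to $\pi^{-i}$. The holder of a general pass visits a copy exactly when she visited the original. The sales of consortium and individual passes in $P_k$, with their visits, are replicated in each new consortium. All other data stay the same.

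\medskip
\noindent\textbf{Splitting-proofness of consortia.} If the problem $D'$ arises from $D$ by splitting $P_k$, then $R_{P_t}(D')=R_{P_t}(D)$ for all $P_t\in P\setminus\{P_k\}$.

\medskip
Finally, suppose that only general passes are sold in $D$. The \emph{reduced problem} $\hat D$ has museums $1,\dots,s$. Museum $t$ forms a consortium on its own, with consortium and individual price $\pi^t$. The same buyers hold the general pass at price $\pi^0$, and $a$ visits the museums in $K_a$.

\medskip
\noindent\textbf{Consortia consistency.} If only general passes are sold in $D$, then $R_{P_t}(D)=R_t(\hat D)$ for all $t$.

\section{Characterization of the four rules}

Each way of carrying out a stage has its own axioms, as the following table shows.

\begin{center}
\begin{tabular}{lll}
\toprule
 & Egalitarian ($\Eg$) & Proportional ($\Pp$)\\
\midrule
First stage ($X$) & symmetry between consortia & splitting-proofness of consortia\\
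 & & and consortia consistency\\[3pt]
Second stage ($Y$) & symmetry within consortia & splitting-proofness of museums\\
\bottomrule
\end{tabular}
\end{center}

The cases $XY=\Eg\Eg,\Pp\Pp,\Pp\Eg,\Eg\Pp$ of the next result are Theorems 1, 2, 3 and 4 of GMS, the first and the last with the correction of Remark \ref{rem:sym}. The only auxiliary result is Lemma \ref{lem} in Appendix A.

\begin{theorem}\label{thm}
Let $X,Y\in\{\Eg,\Pp\}$, and let the axioms be as stated in Section 4. Then $R^{XY}$ satisfies composition, dummy, the first-stage axioms for $X$ and the second-stage axiom for $Y$, and no other rule does.
\end{theorem}

\begin{proof}
The properties of $R^{XY}$ can be read from \eqref{eq:rule} and \eqref{eq:total}.
\begin{itemize}
\item Composition and dummy. Formula \eqref{eq:rule} has one term for each visitor of $i$, and that term does not depend on the other pass holders.
\item Symmetry within consortia ($Y=\Eg$). Each $a\in N^0\cup N^t$ contributes the same amount to $i$ and to $j$ in \eqref{eq:rule}, and their individual revenues are equal.
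\item Symmetry between consortia ($X=\Eg$). Each of the three terms of \eqref{eq:total} is the same for $P_r$ and for $P_t$.
\item Splitting-proofness of museums ($Y=\Pp$). In formula \eqref{eq:rule} for a museum that is not split, the split museum can occur only in $\beta(M_a\cap P_t)$. There it is replaced by museums of the same total weight.
\item Splitting-proofness of consortia ($X=\Pp$). In formula \eqref{eq:total} for a consortium that is not split, the split consortium can occur only in $\alpha(K_a)$. There it is replaced by consortia of the same total weight.
\item Consortia consistency. Only the first term of \eqref{eq:total} is present, and it is the same in $D$ and in $\hat D$.
\end{itemize}

For uniqueness, let $R$ satisfy the axioms for $X$ and $Y$. All awards are zero when there are no pass holders, so by \emph{composition} it suffices to consider a problem $D$ with a single pass holder $a$. By \emph{dummy}, the museums in $M_a$ receive the whole of $p_a$. We determine the two fractions in \eqref{eq:rule} in turn.

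\begin{itemize}
\item[(i)] \emph{Each consortium $P_t$ with $t\in K_a$ receives $p_a\,\alpha_t/\alpha(K_a)$.}

This is clear if $|K_a|=1$. Otherwise $a$ holds the general pass. If $X=\Eg$, \emph{symmetry between consortia} applies to any two visited consortia and gives the claim.

Let $X=\Pp$. By \emph{consortia consistency} we may work in $\hat D$. Consider lists $w$ of at least two positive prices, indexed by names other than those of the unvisited museums of $\hat D$. Form $\hat D(w)$ by replacing the visited museums of $\hat D$ with the entries of $w$: entry $k$ is a one-museum consortium, visited by $a$, with consortium and individual price $w_k$. The entries receive $p_a$ in total, by \emph{dummy}. Splitting one of them preserves the awards of the others, by \emph{splitting-proofness of consortia}. Lemma \ref{lem} therefore shows that their awards are proportional to $w$. Taking $w=(\pi^t)_{t\in K_a}$ gives the claim.

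\item[(ii)] \emph{For $t\in K_a$, the award of $P_t$ is divided among the museums of $S=M_a\cap P_t$ in proportion to $\beta$.}

This is clear if $|S|=1$. Otherwise $a$ holds the general pass or the pass of $P_t$, and no individual pass is sold. If $Y=\Eg$, \emph{symmetry within consortia} applies to any two museums of $S$ and gives the claim.

Let $Y=\Pp$. Consider lists $w$ of at least two positive prices, indexed by names outside $M\setminus S$. Form $D(w)$ by replacing $S$, both in $P_t$ and in $M_a$, with the entries of $w$, where entry $i$ has individual price $w_i$. This is a problem, because the consortium keeps at least two museums and the requirement on one-museum consortia does not apply to it. By \emph{splitting-proofness of museums}, splitting an entry preserves the award of every other museum of $D(w)$. As the revenue is always $p_a$, it also preserves the total award of the entries. Lemma \ref{lem} shows that their awards are proportional to $w$. Taking $w=(\pi^{-i})_{i\in S}$ gives the claim.
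\end{itemize}
Together, (i) and (ii) give $R(D)=R^{XY}(D)$.
\end{proof}

\begin{remark}
The uniqueness argument uses only splits into two parts, and it applies the axioms other than composition only to problems with one pass holder. In particular, the correction in Remark \ref{rem:sym} matters only for the claim that $R^{\Eg\Eg}$ and $R^{\Eg\Pp}$ satisfy their axioms.
\end{remark}

\section{Final remarks}

The model, the rules and the characterizations are due to GMS, and so is the plan of reducing to one pass holder and treating consortia before museums. The proof above is shorter for two reasons. Formula \eqref{eq:rule} removes the separate treatment of four rules and three kinds of pass. More importantly, Lemma \ref{lem} does the work of their Lemmas 3--6 and of the two limit arguments in their Theorem 2.

Lemma \ref{lem} is a version of a known principle for claims problems: immunity to merging and splitting forces proportional division. \citet{ON82} proved this under further assumptions, including symmetry and continuity, and sharper forms are given by \citet{dF99} and \citet{JMS07}. We do not claim the principle as new. Our formulation never merges all participants into one, since a one-museum consortium is subject to a price restriction. It also does not fix the amount to be divided in advance. These features let the same lemma serve at both stages.

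Step (i) in the proof of the lemma, which merges the other participants and changes names, is a standard device in that literature. Changing names through splits is also the idea behind Lemma 3 of GMS. The customary continuation is to derive Cauchy's equation and then to prove or quote that its bounded solutions are linear (see \citealp{Ac66}). Step (ii) finishes directly from two price lists, with no need for general additivity, rational multiples or monotonicity. The idea behind it is borrowed from the theory of that equation, where it is classical to subtract the linear part and magnify a bounded remainder; doubling is used, for example, by \citet{Hy41}.

\section*{Appendix A. The lemma}

Let $U$ be an infinite set of names. A \emph{list} is a vector of prices $w\in\mathbb{R}^S_{++}$, where $S\subset U$ is a finite set of at least two \emph{entries}. A \emph{split} replaces one entry by two, with names not in the list and with the same total price. A \emph{merger} is the reverse operation: in a list with at least three entries, it replaces any two by one, with a name not in the list and with the same total price.

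\begin{lemma}\label{lem}
Let $\varphi$ assign awards $\varphi(w)\in\mathbb{R}^S_+$ to every list $w\in\mathbb{R}^S_{++}$. Suppose that every split preserves the total award and the award of each entry that is not split. Then, for every list $w\in\mathbb{R}^S_{++}$ and every $i\in S$,
\[
\varphi_i(w)=\frac{w_i}{\sum_{j\in S}w_j}\sum_{j\in S}\varphi_j(w).
\]
\end{lemma}

\begin{proof}
Fix a list, with total price $W$ and total award $B$. Let $\mathcal{L}$ be the family of lists that can be reached from it by finitely many splits and mergers. All of them have the totals $W$ and $B$. For $w\in\mathcal{L}$, call $\varphi_i(w)-Bw_i/W$ the \emph{error} of entry $i$. Errors lie in $[-B,B]$ and add up to zero in each list. We show that they vanish.

\begin{itemize}
\item[(i)] \emph{Within $\mathcal{L}$, the error of an entry depends only on its price.}

An entry can be given any unused name by splitting it and merging the two parts under that name. This preserves the other awards and the total, and hence its own award.

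Now take two entries of price $x$, from the same list or from different lists in $\mathcal{L}$. For each of them separately, merge the remaining entries of its list until only one is left. The chosen entry keeps its award, and now belongs to a list with prices $(x,W-x)$. Pick two names $u,v$ that occur in neither resulting list. In each, rename the chosen entry $u$ and its companion $v$. The two lists become identical, so the two awards were equal. We may thus write $g(x)$ for the error at any price $x$ that occurs in $\mathcal{L}$.

\item[(ii)] \emph{The function $g$ is zero.}

Let $x$ occur in $\mathcal{L}$. As just seen, $\mathcal{L}$ contains a list with prices $(x,W-x)$. If $x<W/2$, one more split gives a list with prices $(x,x,W-2x)$. The errors in each list add up to zero, so
\[
g(W-x)=-g(x),\qquad g(W-2x)=-2g(x)\quad\text{if }x<W/2.
\]
Let $\delta=\sup|g|\le B$. The second identity gives $|g(x)|\le\delta/2$ for $x<W/2$. The first extends this bound to $x>W/2$, and gives $g(x)=0$ for $x=W/2$. Hence $\delta\le\delta/2$, that is, $\delta=0$.\qedhere
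\end{itemize}
\end{proof}

\end{document}
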